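# Which symmetries tolerate gross errors? Kashin's theorem for submodules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodule clustering models data by subspaces that are closed under convolution. The ability of such a subspace to correct grossly corrupted entries is governed by its distortion, the largest ratio between the $L^2$ and $L^1$ norms of its elements. We study distortion for convolution over an arbitrary compact group $G$, with $H$ complex channels. Suppose that $t\ge2$ and that, for every $m$, the group has at most $e^{(t-2)Hm}$ irreducible representations of degree at most $m$. We prove that $L^2(G)^H$ is then an orthogonal sum of two submodules of distortion $O(\sqrt t\log t)$. The exponent $1/2$ cannot be lowered in general. Conversely, bounded distortion forces the number of irreducible representations of each fixed degree to be at most exponential in $H$.

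In particular, for a compact Lie group $G$, the space $L^2(G)$ splits into two orthogonal right-invariant subspaces on which the $L^1$ and $L^2$ norms are equivalent if and only if the Lie algebra of $G$ is semisimple. One channel and one absolute constant serve all non-abelian finite simple groups, whereas the t-product with tubes of length $D$ needs order $\log D$ channels. We deduce an exact self-representation guarantee for a corrupted point, given clean band-limited data from independent submodules whose sum has bounded distortion.

## 1 Introduction

A subspace model is robust to gross errors when none of its elements is close to a sparse vector. Kashin's theorem [1] says that such subspaces are plentiful: Euclidean space splits into two orthogonal halves on each of which the normalized $\ell_1$ and $\ell_2$ norms agree up to an absolute constant. Either half corrects a fixed fraction of arbitrary errors by $\ell_1$ minimization. Kashin and Krivine obtained a similar splitting of $L^2[0,1]$; see [2].

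Sparse Submodule Clustering (SSmC), introduced by Kernfeld, Aeron and Kilmer [3], uses only subspaces that contain all cyclic shifts of their elements. This makes it insensitive to misalignment. That paper leaves two directions open. One is to add the term for sparse outlying entries that is used in Sparse Subspace Clustering [4]. The other is to change the product, and [5] goes on to replace shifts by more general groups. The two directions are in tension, because an invariant subspace contains every filtered copy of each of its elements, and a well chosen filter may produce a spike. We ask which symmetries are compatible with Kashin's theorem.

The closest results concern one channel and an abelian group of order $D$, where a submodule is the span of a set of characters. Talagrand [6] selected a fixed proportion of the characters with distortion $O(\sqrt{\log D\log\log D})$. Guédon, Mendelson, Pajor and Tomczak-Jaegermann [7] treated arbitrary proportions, and presented Bourgain's argument that $\sqrt{\log D}$ is unavoidable for the Walsh system. Burstein, Iosevich and Krause [8, 9] recently approached such selection problems by mirror descent and hierarchical compression. For several channels, the restricted isometry bounds for random block diagonal matrices in [10] lose four logarithmic factors, and the tensor robust PCA guarantee of [11] assumes randomly located errors.

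The selection theorems require uniformly bounded orthonormal functions. The normalized matrix coefficients of non-abelian groups do not have this property. We are not aware of an earlier invariant Kashin splitting of $L^2(G)$ for any infinite compact group $G$.

**Our contributions:** Theorem 1 gives an invariant Kashin splitting for every compact group whose irreducible representations grow at most exponentially in number with the degree. It holds for every number of channels, including one. Its bound depends only on the growth rate per channel, with no separate dependence on the size of the group or on a bandwidth. Theorem 2 gives necessary conditions that hold for every compact group. Together they determine exactly which compact real and $p$-adic Lie groups admit a splitting, and they settle the question of bounded distortion for finite simple and finite nilpotent groups (Corollary 1). Theorem 3 is the consequence for SSmC with an outlier term and a clean dictionary.

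The descent and the multiscale count in our proof follow the general scheme used for scalar systems in [8, 9]. The new ingredient is a family of well spread test functions inside every irreducible representation, which detects all the vectors of a random subspace. It comes from Santaló's inequality and a volume argument in the manner of Szarek [12].

## 2 Background and Preliminaries

### 2.1 Gross errors and distortion

All function norms are taken with respect to a probability measure $\mu$. The *distortion* of a subspace $\mathbb S\subset L^2(\mu)$ is
$$\Delta(\mathbb S)=\sup_{0\ne x\in\mathbb S}\|x\|_2/\|x\|_1,\qquad \Delta(\{0\})=1.$$
Its link with error correction is standard [13]. Let $\Delta(\mathbb S)\le\Delta$, and let $e\in L^1$ be supported on a set $T$ with $\mu(T)\le 1/(16\Delta^2)$. For $w\in\mathbb S$, Cauchy–Schwarz gives $\|w1_T\|_1\le\|w\|_1/4$, so
$$\|e-w\|_1\ \ge\ \|e\|_1+\tfrac12\|w\|_1. \tag{1}$$
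Hence each $x\in \mathbb S$ is the unique point of $\mathbb S$ closest to $x+e$ in $L^1$.

Large distortion defeats every stable decoder. Suppose $x\in\mathbb S$, $\|x\|_2=1$ and $\|x\|_1\le1/\Delta$. Put $T=\{|x|>1/(\delta\Delta)\}$. Then $\mu(T)\le\delta$ and $\|x1_{T^c}\|_2\le1/(\Delta\sqrt\delta)$. The observation $x1_T$ is both $0$ with a fraction $\delta$ of gross errors and $x$ with small noise.

### 2.2 The t-product over a group

Let $G$ be a compact group with Haar probability measure. Give $G\times\{1,\dots,H\}$ the product of this measure with the uniform one, and let $\mathbb K_G^H$ be its complex $L^2$ space. A data point $x\in\mathbb K_G^H$ is multiplied by a tube $c\in L^2(G)$ through
$$(x*c)(g,h)=\int_G x(gg'^{-1},h)\,c(g')\,dg'.$$
For $G=\mathbb Z_D$ this is the t-product used in [3], up to normalization. Products of cyclic groups give its multi-way versions.

**Definition 1.** A *submodule* is a closed subspace of $\mathbb K_G^H$ invariant under the right translations $x(g,h)\mapsto x(gg',h)$. A *splitting* is a pair of submodules $(\mathbb S,\mathbb S^\perp)$. We write $\Delta^*(G,H)$ for the infimum of $\max\{\Delta(\mathbb S),\Delta(\mathbb S^\perp)\}$ over all splittings.

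Separating real and imaginary parts turns a complex submodule into a real one with $2H$ channels, and multiplies the distortion by at most $\sqrt2$. Complexifying a real submodule does not change its distortion.

#### 2.2.1 The Fourier domain: notation and facts

Let $\rho$ range over the inequivalent irreducible unitary representations of $G$. Write $m_\rho$ for the degree, and put $n_\rho=Hm_\rho$. By the Peter–Weyl theorem,
$$x(g,h)=\sum_\rho\sqrt{n_\rho}\,\operatorname{tr}\big(\rho(g)^*X_{\rho,h}\big),\qquad \|x\|_2^2=\sum_\rho\|X_\rho\|_F^2,$$
where the *face* $X_\rho\in\mathbb C^{n_\rho\times m_\rho}$ is the vertical stack of the square blocks $X_{\rho,h}$.

For $u\in\mathbb C^{m_\rho}$ and $z=(z_1,\dots,z_H)\in\mathbb C^{n_\rho}$, the function whose only nonzero face is $X_\rho=zu^*$ is
$$\varphi_{\rho,u,z}(g,h)=\sqrt{n_\rho}\,(\rho(g)u)^*z_h.$$
It satisfies $\langle x,\varphi_{\rho,u,z}\rangle=z^*X_\rho u$ for every $x$.

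Right translation by $g'$ sends $X_\rho$ to $X_\rho\rho(g')^*$. Submodules therefore correspond to families of *face subspaces* $V_\rho\subset\mathbb C^{n_\rho}$:
$$\mathbb S=\{x:\ \text{for every }\rho,\text{ the columns of }X_\rho\text{ lie in }V_\rho\}.$$
The complement $\mathbb S^\perp$ has face subspaces $V_\rho^\perp$. A submodule is *free of rank $d$* when $\dim V_\rho=dm_\rho$ for all $\rho$. A function is *band-limited* if it has finitely many nonzero faces.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma_r$ for the $r$-th largest singular value. Logarithms are natural. The constants $c,C$ are absolute, and $C_\gamma$ depends only on $\gamma$. Their values may change from line to line.

## 3 Generative model: Generic Submodules

**Definition 2.** A *generic submodule* with dimensions $(d_\rho)$ is obtained by drawing the $V_\rho$ independently, each uniformly among the subspaces of dimension $d_\rho$.

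Suppose $L$ generic submodules are drawn independently and their dimensions add up to at most $n_\rho$ at every $\rho$. Almost surely they are *independent* in the sense of [3]: each meets the sum of the others only in $0$. Their closed sum is again generic.

### 3.1 Face subspaces in place of frequencies

It is essential to cut through the faces instead of keeping or discarding each one whole. On $SO(3)$, the highest-weight diagonal coefficient of the representation of degree $2\ell+1$ has modulus distributed as $U^\ell$, with $U$ uniform on $[0,1]$. Its ratio of norms is $(\ell+1)/\sqrt{2\ell+1}$. Thus no infinite set of whole faces has finite distortion.

Two quantities will control the problem.

**Definition 3.** Let $R_m(G)$ be the number of irreducible representations of degree at most $m$. For an open subgroup $K$, let $A(K)$ be its group of continuous one-dimensional characters. Put
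$$\omega(G)=\sup_{m\ge1}\frac{\log R_m(G)}m,\qquad \alpha(G)=\sup_K\frac{\log|A(K)|}{[G:K]}.$$

Both equal $\log D$ for an abelian group of order $D$. Conditions of these two types occur in the theory of expanders, in the work of Meshulam and Wigderson [14] and of Lubotzky and Weiss [15].

## 4 Sparse Submodule Clustering with Gross Errors

### 4.1 The Algorithm

Given a point $y$ and a dictionary $y_1,\dots,y_N\in\mathbb K_G^H$, we solve
$$\min_{c_1,\dots,c_N\in L^2(G)}\ \sum_j\|c_j\|_2+\lambda\Big\|y-\sum_jy_j*c_j\Big\|_1. \tag{2}$$
The first term is the $F1$ norm of [3], and the second is the outlier term. As in SSmC, $\|c_j\|_2$ serves as the affinity between $y$ and $y_j$.

### 4.2 Performance Guarantees

Our main result is the following. The three theorems of this section are proved in the Appendix.

**Theorem 1.** *Let $G$ be a compact group with $\omega(G)<\infty$. Let $H\ge1$ and $t\ge2+\omega(G)/H$.*

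*(a) There is a splitting of $\mathbb K_G^H$ with $\dim V_\rho\in\{\lfloor n_\rho/2\rfloor,\lceil n_\rho/2\rceil\}$ for all $\rho$, such that*
$$\|x\|_2\le C\sqrt t\,\log t\;\|x\|_1\qquad\text{for all }x\in\mathbb S\cup\mathbb S^\perp .$$

*(b) Let $0<\gamma<1$, and let integers $0\le d_\rho\le(1-\gamma)n_\rho$ be given. Some submodule with these dimensions has distortion at most $C_\gamma\sqrt t\log t$.*

*(c) A generic submodule with the dimensions in (b) has distortion at most $e^{C_\gamma t}$ with probability at least $1-2e^{-tH}$. In particular, its distortion is almost surely finite.*

For the trivial group, (a) is Kashin's theorem. For an abelian group of order $D$ and one channel it gives $O(\sqrt{\log D}\log\log D)$. That is the setting of [6–8], and we claim nothing new in it.

The next theorem shows that a restriction on the representations is needed, however the submodules are designed.

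**Theorem 2.** *Let $G$ be any compact group. Let $\mathbb S',\mathbb S''\subset\mathbb K_G^H$ be submodules of distortion at most $\Delta<\infty$. Suppose that at every $\rho$ at least one of them has a nonzero face subspace. Then:*

*(a) $\log R_m(G)\le F(m,\Delta)\,H$ for every $m$, where $F(m,\Delta)<\infty$ depends only on $m$ and $\Delta$.*

*(b) $\alpha(G)\le C\Delta^7H$.*

*(c) If $G=\mathbb Z_2^r$, then $\log|G|\le C\Delta^2\log(2\Delta)\,H$.*

The hypothesis on face subspaces holds for every splitting. With $\mathbb S'=\mathbb S''$, it also holds for every free submodule of positive rank. Part (c) shows that Theorem 1(a) is sharp for $\mathbb Z_2^r$, for every $H$, up to a power of $\log t$.

**Corollary 1.**

*(i) Let $G$ be a compact real or $p$-adic Lie group with Lie algebra $\mathfrak g$. If $[\mathfrak g,\mathfrak g]=\mathfrak g$, then $\Delta^*(G,H)<\infty$ for every $H\ge1$. Otherwise $\Delta^*(G,H)=\infty$ for every $H$. In the real case the condition says that $\mathfrak g$ is semisimple.*

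*(ii) One absolute constant bounds $\Delta^*(G,H)$ for all $H\ge1$, all non-abelian finite simple groups, and all compact connected Lie groups with simple Lie algebra.*

*(iii) If $G$ is a finite nilpotent group and $t=2+\omega(G)/H$, then*
$$c\,t^{1/7}\le\Delta^*(G,H)\le C\sqrt t\log t.$$

Finally, we extend the guarantee of [3] for independent submodules to a corrupted point.

**Theorem 3.** *Let $\mathbb S_1,\dots,\mathbb S_L$ be independent submodules whose sum has distortion at most $\Delta$. Let $y_1,\dots,y_N$ be uncorrupted band-limited points of their union, generating the submodule $\mathbb M$. Choose $B$ so that every $w\in\mathbb M$ can be written as $\sum_jy_j*c_j$ with $\sum_j\|c_j\|_2\le B\|w\|_2$.*

*Let $y=x+e$, where $x\in\mathbb M\cap\mathbb S_i$ and $e\in L^1$ is supported on a set of measure at most $1/(16\Delta^2)$. If $\lambda>2B\Delta$, then every minimizer of (2) satisfies $\sum_jy_j*c_j=x$, and $c_j=0$ whenever $y_j\notin\mathbb S_i$.*

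A finite $B$ exists because $\mathbb M$ is finite-dimensional. Theorem 1(c) supplies $\Delta$ for independently drawn generic clusters of total dimension at most $(1-\gamma)n_\rho$ at each $\rho$. The tolerated fraction of errors then depends only on $\gamma$ and $t$. The data and the errors may be chosen after the submodules are drawn.

**Remark.** A splitting of distortion $\Delta$ also protects arbitrary data that can be encoded before corruption. Let $U$ be the identity on $\mathbb S$ and minus the identity on $\mathbb S^\perp$. The map $x\mapsto(x,Ux)$ is an isometry into $\mathbb K_G^{2H}$ that preserves all t-linear relations. Applying the distortion bound to $(x\pm Ux)/2$ shows that its range has distortion at most $\sqrt2\Delta$. By (1), a fraction $1/(32\Delta^2)$ of every encoded point may be overwritten and then restored exactly.

## 5 Examples

The following computations prove Corollary 1.

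**(1) Compact real Lie groups.** Let $\mathfrak g$ be semisimple of rank $r$, and let $G^\circ$ be the identity component. By Weyl's formula, the representation of $G^\circ$ with highest weight $(\lambda_1,\dots,\lambda_r)$ has degree at least $\prod_i(\lambda_i+1)>\sum_i\lambda_i$. Hence $R_m(G^\circ)\le\binom{m+r}r\le2^{m+r}$. Frobenius reciprocity gives $R_m(G)\le[G:G^\circ]R_m(G^\circ)$, so $\omega(G)<\infty$.

If $G$ is connected and $\mathfrak g$ is simple, every nontrivial representation has degree at least $r$. Then $\omega(G)\le\log4$. If $\mathfrak g$ is not semisimple, then $G^\circ$ maps onto a circle, so $\alpha(G)=\infty$ and Theorem 2(b) applies.

**(2) Compact $p$-adic Lie groups.** We use two published facts. The Lie algebra is perfect if and only if $A(K)$ is finite for every open subgroup $K$ [16]. In that case $R_m(G)$ is bounded by a polynomial in $m$ [17]. So $\omega(G)<\infty$ in the perfect case, and $\alpha(G)=\infty$ otherwise.

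**(3) Finite simple groups.** Liebeck and Shalev [18] proved that $\sum_\rho m_\rho^{-2}\to1$ as the order of a non-abelian finite simple group tends to infinity. Thus $R_m(G)\le Cm^2$ and $\omega(G)\le C$ uniformly.

**(4) Finite nilpotent groups.** Every irreducible representation is induced from a one-dimensional character of a subgroup. Every subgroup is reached from $G$ by a chain in which each term is normal of prime index in the previous one. An irreducible representation of degree at most $m$ is therefore determined by characters $\chi_l\in A(K_l)$, $0\le l\le j$, where $K_0=G$, $K_{l+1}=\ker\chi_l$ for $l<j$, and $\chi_j$ is the inducing character.

The indices $[G:K_l]$ at least double at each step and do not exceed $m$. There are at most $2^m$ such sequences of indices, and each allows at most $e^{2\alpha(G)m}$ sequences of characters. So $\omega(G)\le2\alpha(G)+\log2$. Part (iii) follows from Theorems 1(a) and 2(b), together with $\Delta^*\ge1$. In particular, for the t-product of depth $D$, the quantity $\Delta^*$ stays bounded exactly when $(\log D)/H$ does.

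## 6 Conclusions and Future work

Invariance under a very large group need not cost any robustness. The obstruction comes from having too many representations of small degree. Functions on the circle admit no invariant Kashin splitting with any finite number of channels, while functions on $SO(3)$ admit one with a single channel.

Several questions remain. For arbitrary compact groups there is a gap between the sufficient condition $\log R_m\le CmH$ and the necessary condition $\log R_m\le F(m,\Delta)H$. For cyclic groups we only place the exponent of $t$ between $1/7$ and $1/2$. Our submodules are not explicit, and our data are functions on the group itself, so homogeneous spaces such as the sphere are not covered. Finally, Theorem 3 does not address program (2) when the dictionary is also corrupted.

## 7 Appendix

### 7.1 Proof of Theorem 1

Put $p=4+\log t$ and $q=p/(p-1)$. When $\rho$ is fixed we write $m,n$ for $m_\rho,n_\rho$.

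**Test functions.** For each $\rho$, fix a $\frac12$-net $\mathcal U_\rho$ of the unit sphere of $\mathbb C^m$ with at most $25^m$ elements. Every matrix $M$ with $m$ columns satisfies
$$\max_{u\in\mathcal U_\rho}|Mu|\ge\|M\|/2. \tag{3}$$
For $u\in\mathcal U_\rho$, define
$$Z_{\rho,u}=\{z\in\mathbb C^n:\ |z|\le1,\ \|\varphi_{\rho,u,z}\|_p\le\sqrt p\}.$$
This is a convex body, invariant under multiplication by scalars of modulus one. It defines norms on vectors and on $n\times m$ matrices:
$$[v]_u=\max_{z\in Z_{\rho,u}}|z^*v|,\qquad [X]=\max_{u\in\mathcal U_\rho}[Xu]_u .$$
Clearly $[v]_u\le|v|$ and $[X]\le\|X\|$.

Fix a $\frac12$-net $\mathcal Z_{\rho,u}\subset Z_{\rho,u}$ for the norm whose unit ball is $Z_{\rho,u}$, with at most $25^n$ elements. Then
$$\max_{z\in\mathcal Z_{\rho,u}}\operatorname{Re}z^*v\ge[v]_u/2. \tag{4}$$

Let $0<\kappa\le\frac12$ and $0<\eta\le\frac14$. We use two properties of a subspace $V\subset\mathbb C^n$.

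- $V$ is *$\kappa$-good* if $[v]_u\ge\kappa|v|$ for all $v\in V$ and $u\in\mathcal U_\rho$.
- Given $P\in\mathbb C^{n\times m}$, $s>0$ and $1\le r\le m$, we say that $V$ *fits* $(P,s,r)$ if some matrix $X$ with columns in $V$ satisfies $\sigma_r(X)\ge s$ and $[X-P]\le\eta s$.

The following lemma is proved in Section 7.4.

**Lemma 1.** *Let $V\subset\mathbb C^n$ be a uniformly random subspace of a fixed dimension at most $(1-\gamma)n$.*

*(i) $\mathbb P(V\text{ is not }\kappa\text{-good})\le(C_\gamma\kappa^{2\gamma})^n$.*

*(ii) For a choice of $\eta$ depending only on $\gamma$, we have $\mathbb P(V\text{ fits }(P,s,r))\le8^{-nr}$ for all $P,s,r$.*

Fix this $\eta$. Call a random subspace *$\kappa$-admissible* if it is almost surely $\kappa$-good and
$$\sum_{r=1}^m2^{nr}\,\mathbb P(V\text{ fits }(P,s,r))\le1\qquad\text{for all }P,s. \tag{5}$$

There are two examples. The first is the subspace of Lemma 1, conditioned on an event that has probability at least $\frac12$ and implies $\kappa$-goodness. For it, the sum in (5) is at most $2\sum_{r\ge1}4^{-nr}<1$. The second occurs when $n=1$: take $V=\{0\}$ or $V=\mathbb C$ with equal probability. Here $[v]_u=|v|$ and $\{0\}$ fits nothing, so the sum is at most $1$.

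**Proposition 1.** *If the $V_\rho$ are independent and $\kappa$-admissible, then with probability at least $1-e^{-tH}$ their submodule $\mathbb S$ has distortion at most $C(\eta\kappa)^{-2}\sqrt t\log t$.*

*Proof.* Put $\theta=\eta\kappa/16$. Define $J(f)=\|f\|_p^{2-p}|f|^{p-2}f$, with $J(0)=0$. The map $J$ is positively homogeneous of degree one. We use the standard smoothness inequality
$$\tfrac12\|f+\psi\|_p^2\le\tfrac12\|f\|_p^2+\operatorname{Re}\langle J(f),\psi\rangle+\tfrac{p-1}2\|\psi\|_p^2, \tag{6}$$
which follows by differentiating twice along the segment and applying Hölder's inequality.

*Step 1: records.* A *record* $\mathcal R$ is a finite sequence of quadruples $(b,\rho,u,z)$, where $b\ge0$ is an integer, $u\in\mathcal U_\rho$ and $z\in\mathcal Z_{\rho,u}$. Summing over its terms, set
$$f_{\mathcal R}=\frac\theta{p^2}\sum2^b\sqrt{m_\rho}\,\varphi_{\rho,u,z},\qquad \operatorname{cost}(\mathcal R)=\sum(b+1+8t\,n_\rho).$$
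We have $R_m(G)\le e^{(t-2)Hm}$ and $t\ge2$. So the sum of $2^{-\operatorname{cost}}$ over records with one term is at most
$$\sum_{m\ge1}e^{(t-2)Hm}\,625^{Hm}\,2^{-8tHm}\le\sum_{m\ge1}e^{-2.25\,tHm}\le e^{-2tH}.$$
Summing a geometric series over the number of terms gives
$$\sum_{\mathcal R\ne\emptyset}2^{-\operatorname{cost}(\mathcal R)}\le e^{-tH}. \tag{7}$$

Let $P^{\mathcal R}_\rho$ be the faces of $J(f_{\mathcal R})$, and put
$$\Lambda(\mathcal R)=\{\rho:\ [P^{\mathcal R}_\rho]\ge\kappa\sqrt{m_\rho}/4\}.$$
This set is deterministic. It is finite because $J(f_{\mathcal R})\in L^2$, and it is empty for the empty record.

Call $\mathcal R$ *bad* if there are integers $r_\rho\ge1$, one for each $\rho\in\Lambda(\mathcal R)$, such that each of these $V_\rho$ fits $(P_\rho^{\mathcal R},\kappa\sqrt{m_\rho}/8,r_\rho)$ and
$$\sum_{\rho\in\Lambda(\mathcal R)}n_\rho r_\rho>\operatorname{cost}(\mathcal R).$$
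The empty record is never bad. For any other record, a union bound, independence and (5) give
$$\mathbb P(\mathcal R\text{ is bad})\le2^{-\operatorname{cost}(\mathcal R)}\prod_{\rho\in\Lambda(\mathcal R)}\sum_{r=1}^{m_\rho}2^{n_\rho r}\,\mathbb P\big(V_\rho\text{ fits }(P_\rho^{\mathcal R},\kappa\sqrt{m_\rho}/8,r)\big)\le2^{-\operatorname{cost}(\mathcal R)}.$$
By (7), with probability at least $1-e^{-tH}$ no record is bad. Fix such an outcome, in which all the $V_\rho$ are also $\kappa$-good. Let $x\in\mathbb S$ with $\|x\|_2=1$.

*Step 2: descent.* Start with $f=0$ and run through the levels $j=0,1,2,\dots$. At level $j$, as long as there are $\rho$, $u\in\mathcal U_\rho$ and $z\in\mathcal Z_{\rho,u}$ with
$$\operatorname{Re}\langle x-J(f),\varphi_{\rho,u,z}\rangle>\theta2^{-j}\sqrt{m_\rho},$$
make the *move*
$$f\leftarrow f+\theta p^{-2}2^{-j}\sqrt{m_\rho}\,\varphi_{\rho,u,z}.$$

The potential $\frac12\|f\|_p^2-\operatorname{Re}\langle x,f\rangle$ starts at $0$, and by Hölder's inequality it is never below $-\frac12\|x\|_q^2$. By (6) and the bound $\|\varphi_{\rho,u,z}\|_p^2\le p$, each move lowers it by at least $\theta^24^{-j}m_\rho/(2p^2)$. So each level ends after finitely many moves, and
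$$\sum_{\text{moves}}4^{-\text{level}}\,m_\rho\le p^2\theta^{-2}\|x\|_q^2. \tag{8}$$

Let $\mathcal R_j$ list all the moves made up to the end of level $j$, giving a move of level $i$ the value $b=j-i$. At that moment $2^jf=f_{\mathcal R_j}$. No further move is available at level $j$, so (4) and the homogeneity of $J$ give
$$[2^jX_\rho-P_\rho^{\mathcal R_j}]\le2\theta\sqrt{m_\rho}=\eta\cdot\kappa\sqrt{m_\rho}/8\qquad\text{for every }\rho. \tag{9}$$

*Step 3: counting singular values.* We claim that
$$N_j:=\sum_\rho n_\rho\,\#\{i:\sigma_i(X_\rho)\ge2^{-j}\sqrt{m_\rho}\}\ \le\ \operatorname{cost}(\mathcal R_j). \tag{10}$$

Suppose first that $\rho$ contributes to $N_j$. Since $V_\rho$ is $\kappa$-good, (3) gives $[2^jX_\rho]\ge\kappa\sqrt{m_\rho}/2$. By (9), it follows that $\rho\in\Lambda(\mathcal R_j)$.

Now take any $\rho\in\Lambda(\mathcal R_j)$. By (9),
$$\|2^jX_\rho\|\ge[2^jX_\rho]\ge\kappa\sqrt{m_\rho}/8.$$
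So the number $r_\rho$ of singular values of $2^jX_\rho$ that are at least $\kappa\sqrt{m_\rho}/8$ is positive. By (9) again, the matrix $2^jX_\rho$ shows that $V_\rho$ fits $(P_\rho^{\mathcal R_j},\kappa\sqrt{m_\rho}/8,r_\rho)$. Since $\mathcal R_j$ is not bad,
$$N_j\le\sum_{\rho\in\Lambda(\mathcal R_j)}n_\rho r_\rho\le\operatorname{cost}(\mathcal R_j).$$

*Step 4: summing the levels.* Let $\sigma>0$ be a singular value of $X_\rho$, so that $\sigma\le1$. If $j\ge0$ is least with $\sigma\ge2^{-j}\sqrt{m_\rho}$, then $\sigma^2\le4\cdot4^{-j}m_\rho$. Parseval's identity and (10) now give
$$1\le\frac4H\sum_{j\ge0}4^{-j}\operatorname{cost}(\mathcal R_j)=\frac4H\sum_{\text{moves}}4^{-\text{level}}\sum_{b\ge0}4^{-b}(b+1+8tHm_\rho).$$
The inner sum is at most $12tHm_\rho$. By (8), we obtain $1\le48\,tp^2\theta^{-2}\|x\|_q^2$.

Finally, $\|x\|_q\le\|x\|_1^{1-2/p}\|x\|_2^{2/p}$, so
$$\frac1{\|x\|_1}\le\Big(\frac{7p\sqrt t}\theta\Big)^{1+2/(p-2)}.$$
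Our choice of $p$ gives $2/(p-2)\le1$, $p^{2/(p-2)}\le4$ and $t^{1/(p-2)}\le e$. The right side is therefore at most $C\theta^{-2}\sqrt t\log t$. ∎

**Proof of (b).** Choose $\kappa$, depending only on $\gamma$, so that the bound in Lemma 1(i) is at most $\frac14$ for all $n$. Draw the $V_\rho$ independently, uniformly in dimension $d_\rho$ and conditioned to be $\kappa$-good. Proposition 1 applies.

**Proof of (a).** Take $\gamma=\frac13$ and $\kappa$ as in (b). If $n_\rho\ge2$, draw $V_\rho$ uniformly in dimension $\lfloor n_\rho/2\rfloor$. Both $V_\rho$ and $V_\rho^\perp$ have dimension at most $\frac23n_\rho$. Condition on the event that both are $\kappa$-good, which has probability at least $\frac12$. If $n_\rho=1$, choose between $\{0\}$ and $\mathbb C$ by a fair coin.

Make these choices independently for different $\rho$. Proposition 1 applies to $(V_\rho)$ and also to $(V_\rho^\perp)$. Both conclusions hold with probability at least $1-2e^{-2}>0$.

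**Proof of (c).** Choose $\kappa=e^{-C_\gamma t}$ so that the bound in Lemma 1(i) is at most $e^{-3tn}$. The probability that some $V_\rho$ is not $\kappa$-good is then at most
$$\sum_{m\ge1}e^{tHm}e^{-3tHm}\le e^{-tH}.$$
Conditionally on all of them being $\kappa$-good, the $V_\rho$ remain independent and are $\kappa$-admissible. Proposition 1 gives the stated bound. Letting $t\to\infty$ gives almost sure finiteness. ∎

### 7.2 Proof of Theorem 2

For $0<\varepsilon\le1$, the unit sphere of a complex Hilbert space of dimension $b$ can be partitioned into at most $(5/\varepsilon)^{2b}$ *cells* of diameter at most $\varepsilon$. In each part we color representations by cells and build a concentrated function from one color.

**Proof of (a).** It suffices to bound the number of irreducible representations of degree exactly $m$. Let $\rho_1,\dots,\rho_R$ be inequivalent ones.

Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^m$, and put $\beta=\mathbb E|\xi|/\sqrt m<1$. Set $\varepsilon=1/(20\Delta)$. Choose $k$ with $\beta^k\le\varepsilon$, and then $N$ with $2^k\sqrt{km/N}\le1/16$. These numbers depend only on $m$ and $\Delta$.

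For $I=(i_1,\dots,i_k)\in\{1,\dots,R\}^k$, let $\pi_I=\rho_{i_1}\otimes\dots\otimes\rho_{i_k}$. Apply the hypothesis to an irreducible subrepresentation of $\pi_I$. This gives vectors $z_{I,h}\in(\mathbb C^m)^{\otimes k}$ with $\frac1H\sum_h|z_{I,h}|^2=1$, such that all the functions
$$(g,h)\mapsto(\pi_I(g)u)^*z_{I,h},\qquad u\in(\mathbb C^m)^{\otimes k},$$
lie in the same one of the two submodules. Color $I$ by that submodule and by the cell of $z_I=(z_{I,h})_h$. There are at most $Q=2(5/\varepsilon)^{2Hm^k}$ colors.

Suppose that $R>kN^2Q^{N^k}$. As in Erdős [19], there is then a monochromatic box $I_1\times\dots\times I_k$ with all $|I_l|=N$. To see this, sample $N$ independent uniform indices in each coordinate. By $k$ applications of Jensen's inequality, all $N^k$ resulting tuples lie in the largest color class with probability at least $Q^{-N^k}$. A repetition within some coordinate has probability at most $kN^2/R$, which is smaller.

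Let $\xi_{l,i}$, for $l\le k$ and $i\in I_l$, be independent copies of $\xi$. Put $\xi_I=\xi_{1,i_1}\otimes\dots\otimes\xi_{k,i_k}$. The random function
$$\tilde x(g,h)=N^{-k/2}\sum_{I\in I_1\times\dots\times I_k}(\pi_I(g)\xi_I)^*z_{I,h}$$
lies in one of the two submodules. Replacing all the $z_I$ in this sum by a single one of them, $z$, produces
$$x(g,h)=\big(a_1(g)\otimes\dots\otimes a_k(g)\big)^*z_h,\qquad a_l(g)=N^{-1/2}\sum_{i\in I_l}\rho_i(g)\xi_{l,i}.$$
The $\xi_I$ are uncorrelated and have identity covariance. Hence $\mathbb E\|\tilde x-x\|_2^2\le\varepsilon^2$.

For fixed $g$, the $a_l(g)$ are independent standard Gaussian vectors. Therefore
$$\mathbb E|x(g,h)|^2=|z_h|^2,\qquad \mathbb E|x(g,h)|\le\beta^k|z_h|,\qquad \mathbb E|x(g,h)|^4\le2^k|z_h|^4.$$
For the middle bound, factor out the lengths $|a_l(g)|$, which are independent of the directions, and apply Cauchy–Schwarz to what remains. The last bound follows by induction on $k$ from Minkowski's inequality and the fourth moment of a complex Gaussian. In particular, $\mathbb E\|x\|_2^2=1$ and $\mathbb E\|x\|_1\le\varepsilon$.

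The cross-covariance of $(a_l(g))_l$ and $(a_l(g'))_l$ is block diagonal, with blocks $N^{-1}\sum_{i\in I_l}\rho_i(gg'^{-1})$. By Schur orthogonality, its squared Frobenius norm has mean $km/N$ over $(g,g')$. Gebelein's inequality [20] states that the correlation between square-integrable functions of two jointly Gaussian standard vectors is at most the operator norm of their cross-covariance. Apply it to $|x(g,h)|^2$ and $|x(g',h')|^2$, and integrate. This gives
$$\operatorname{Var}\|x\|_2^2\le2^k\sqrt{km/N}\le1/16.$$

Thus each of the inequalities $\|x\|_2^2\ge\frac12$, $\|x\|_1\le4\varepsilon$ and $\|\tilde x-x\|_2\le2\varepsilon$ fails with probability at most $\frac14$. When all three hold, $\|\tilde x\|_2\ge0.6$ and $\|\tilde x\|_1\le0.3/\Delta$. This contradicts the distortion bound. So $R\le kN^2Q^{N^k}$, and $\log R$ is at most $H$ times a function of $m$ and $\Delta$.

**Proof of (b).** We adapt the classical parallelepiped obstruction for thin sets of characters [21]. Fix $k\ge1$ and suppose that $\alpha(G)>6k2^kH$. Choose an open subgroup $K$ such that $A=A(K)$ and $b=H[G:K]$ satisfy $\log|A|>6k2^kb$.

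Using representatives of the cosets $gK$, identify $G\times\{1,\dots,H\}$ with $\{1,\dots,b\}\times K$. Let $\chi\in A$. By Frobenius reciprocity, some $\rho$ has a nonzero vector $u$ on which $K$ acts by $\bar\chi$. Take $z\ne0$ in a face subspace of $\mathbb S'$ or $\mathbb S''$ at $\rho$. Then $\varphi_{\rho,u,z}$ lies in that submodule and has the form $v_\chi\otimes\chi$, with $v_\chi\in\mathbb C^b$. Scale it so that $\|v_\chi\|_2=1$ for the uniform probability measure.

Color $\chi$ by the submodule and by the cell of $v_\chi$, using $\varepsilon=2^{-k}$. There are at most $Q=2(5\cdot2^k)^{2b}$ colors. Since $\log(2Q)\le6kb$, we have $|A|\ge(2Q)^{2^k}$.

We next find $\chi_0,\psi_1,\dots,\psi_k\in A$ such that the $2^k$ characters
$$\chi_I=\chi_0\prod_{l\in I}\psi_l,\qquad I\subset\{1,\dots,k\},$$
are distinct and have the same color. Being abelian, $A$ carries a translation-invariant finitely additive probability measure on all its subsets. Let $\Lambda_0$ be a color class of measure at least $1/Q$.

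Suppose that $l<k$, that $\psi_1,\dots,\psi_l$ have been chosen, and that $\Lambda_l$ has measure $\delta\ge2/M$, where $M=(2Q)^{2^l}$. Since $|A|\ge M^2\ge3^lM$, we can greedily choose $M$ elements whose pairwise ratios avoid all products $\prod_{i\le l}\psi_i^{e_i}$ with $e_i\in\{-1,0,1\}$. By Cauchy–Schwarz, two of the corresponding translates of $\Lambda_l$ intersect in measure at least $\delta^2-\delta/M\ge2/M^2$. Let $\psi_{l+1}$ be the ratio of these two elements, and put $\Lambda_{l+1}=\Lambda_l\cap\psi_{l+1}^{-1}\Lambda_l$. This continues the induction, and any $\chi_0\in\Lambda_k$ has the required property.

For complex numbers $\zeta_1,\dots,\zeta_k$ of modulus one, the function
$$x=2^{-k/2}\sum_I\Big(\prod_{l\in I}\zeta_l\Big)\,v_{\chi_I}\otimes\chi_I$$
lies in one of the submodules. By orthogonality of the $\chi_I$, it has $\|x\|_2=1$, and it is within $2^{-k}$ in $L^2$ of
$$2^{-k/2}\,v_{\chi_0}\otimes\chi_0\prod_{l=1}^k(1+\zeta_l\psi_l).$$
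For independent uniform $\zeta_l$, the mean of $\|\prod_l(1+\zeta_l\psi_l)\|_1$ is $(4/\pi)^k$. So some choice gives
$$\|x\|_1\le(2\sqrt2/\pi)^k+2^{-k}\le2(2\sqrt2/\pi)^k.$$

Let $k$ be least with $(\pi/(2\sqrt2))^k>2\Delta$. The last display then contradicts the distortion bound, so $\alpha(G)\le6k2^kH$. Since $\log2/\log(\pi/(2\sqrt2))<6.7$, we have $k2^k\le C\Delta^7$.

**Proof of (c).** Repeat the argument with $K=G$ and all $\zeta_l=1$. The $\psi_l$ are now independent uniform signs, because their subset products are distinct. Hence $\|\prod_l(1+\psi_l)\|_1=1$, and $\|x\|_1\le2\cdot2^{-k/2}$. Taking $k$ least with $2^{k/2}>2\Delta$ gives $\log|G|\le6k2^kH\le C\Delta^2\log(2\Delta)H$. ∎

### 7.3 Proof of Theorem 3

For $w\in\mathbb M$, let $\nu(w)$ be the least value of $\sum_j\|c_j\|_2$ subject to $\sum_jy_j*c_j=w$. This is a norm on $\mathbb M$, and $\nu(w)\le B\Delta\|w\|_1$.

Among coefficients with $\sum_jy_j*c_j=x+w$, the least value of the objective (2) is $\nu(x+w)+\lambda\|e-w\|_1$. By (1), this is at least
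$$\nu(x)+\lambda\|e\|_1+(\lambda/2-B\Delta)\|w\|_1.$$
So every minimizer has $w=0$.

We finish as in [3]. The sum of the terms $y_j*c_j$ with $y_j\notin\mathbb S_i$ lies both in $\mathbb S_i$ and in the sum of the other submodules. It therefore vanishes. Setting these coefficients to zero would lower the objective, unless they are zero already. ∎

### 7.4 Lemmas Used in the Proof of Theorem 1

We prove two auxiliary lemmas and then Lemma 1.

**Lemma 2.** *Every ball of radius $s$ for the norm $[\,\cdot\,]_u$ is covered by at most $18^n$ Euclidean balls of radius $s$.*

*Proof.* Let $z$ be uniform in the Euclidean unit ball $\mathbb B\subset\mathbb C^n$. Since $\rho(g)u$ is a unit vector, $\varphi_{\rho,u,z}(g,h)$ has, for every $(g,h)$, the law of $\sqrt n$ times a coordinate of $z$.

Its $p$-th absolute moment is at most that of a standard complex Gaussian variable. Indeed, a standard Gaussian vector $\xi\in\mathbb C^n$ is a uniform direction times an independent length, and $\mathbb E|\xi|^p\ge n^{p/2}$. Hence
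$$\mathbb E\|\varphi_{\rho,u,z}\|_p^p\le\Gamma(1+p/2)\le(p/2)^{p/2}.$$
By Markov's inequality, $Z=Z_{\rho,u}$ has volume at least $\frac12\operatorname{vol}(\mathbb B)$.

The unit ball of $[\,\cdot\,]_u$ is the polar body $Z^\circ$, which contains $\mathbb B$. Santaló's inequality for symmetric convex bodies states that $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\le\operatorname{vol}(\mathbb B)^2$. It gives $\operatorname{vol}(Z^\circ)\le2\operatorname{vol}(\mathbb B)$.

Take a maximal subset of $Z^\circ$ with pairwise Euclidean distances greater than $1$. The unit balls around its points cover $Z^\circ$. The balls of radius $\frac12$ are disjoint and lie in $\frac32Z^\circ$. The real dimension is $2n$, so there are at most $2\cdot3^{2n}\le18^n$ points. Translation and scaling finish the proof. ∎

**Lemma 3.** *Let $V$ be as in Lemma 1. Let $a_1,\dots,a_r\in\mathbb C^n$ be fixed vectors, each at distance at least $1$ from the span of the previous ones. For every $\delta>0$,*
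$$\mathbb P\big(\operatorname{dist}(a_i,V)\le\delta\text{ for all }i\big)\le(C\delta^2/\gamma)^{\gamma nr}.$$

*Proof.* Let $k\ge\gamma n$ be the codimension of $V$. Realize $V$ as the kernel of a $k\times n$ standard complex Gaussian matrix $W$. For an absolute constant $C_0$, the event $\|W\|\le C_0\sqrt n$ has probability at least $\frac12$. By unitary invariance, the kernel is still uniform when conditioned on this event. So the probability in question is at most
$$2\,\mathbb P\big(|Wa_i|\le C_0\delta\sqrt n\text{ for all }i\big).$$

Given $Wa_1,\dots,Wa_{i-1}$, the vector $Wa_i$ is Gaussian with density at most $\pi^{-k}$. A ball of radius $s$ in $\mathbb C^k$ has volume $\pi^ks^{2k}/k!$. Each conditional probability is therefore at most $(eC_0^2\delta^2/\gamma)^k$.

Multiplying gives the bound $(C\delta^2/\gamma)^{kr}$. This implies the lemma when $C\delta^2/\gamma\le1$, and the lemma is trivial otherwise. ∎

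*Proof of Lemma 1.* (i) By Lemma 2, the union over $u\in\mathcal U_\rho$ of the sets $\{v:[v]_u\le\kappa\}$ is covered by at most $25^m18^n\le450^n$ Euclidean balls of radius $\kappa$. If $V$ is not $\kappa$-good, one of these balls contains a unit vector of $V$. Its center has length at least $\frac12$ and lies within $\kappa$ of $V$. Apply Lemma 3 with $r=1$ and $\delta=2\kappa$, and take a union bound over the centers.

(ii) By Lemma 2, there is a deterministic set $\mathcal A$ of at most $450^n$ points with the following property: if $[X-P]\le\eta s$, then every $Xu$ with $u\in\mathcal U_\rho$ is within Euclidean distance $\eta s$ of $\mathcal A$.

Suppose that $V$ fits $(P,s,r)$, with witness $X$. We choose $a_1,\dots,a_r\in\mathcal A$ in turn. Let $\Pi$ be the orthogonal projection onto the complement of the span of $a_1,\dots,a_{i-1}$. Since $X-\Pi X$ has rank less than $i$, we have $\|\Pi X\|\ge\sigma_i(X)\ge s$. By (3), some $u\in\mathcal U_\rho$ has $|\Pi Xu|\ge s/2$. Take $a_i\in\mathcal A$ within $\eta s$ of $Xu$. Then
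$$|\Pi a_i|\ge s/4,\qquad \operatorname{dist}(a_i,V)\le\eta s.$$

There are at most $450^{nr}$ sequences in $\mathcal A$ that satisfy the first of these inequalities for every $i$. Apply Lemma 3 to each, after scaling by $4/s$. We obtain
$$\mathbb P(V\text{ fits }(P,s,r))\le\Big(450\,(16C\eta^2/\gamma)^\gamma\Big)^{nr}.$$
This is at most $8^{-nr}$ when $\eta$ is small enough in terms of $\gamma$. ∎

## References

1. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
2. G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces.* CBMS Regional Conference Series 60, 1986.
3. E. Kernfeld, S. Aeron and M. Kilmer. Clustering multi-way data: a novel algebraic approach. arXiv:1412.7056.
4. E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.* 35, 2013.
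5. S. Aeron and E. Kernfeld. Group-invariant subspace clustering. arXiv:1510.04356.
6. M. Talagrand. Selecting a proportion of characters. *Israel J. Math.* 108, 1998.
7. O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24, 2008.
8. W. Burstein, A. Iosevich and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.
9. W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
10. A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin. The restricted isometry property for random block diagonal matrices. arXiv:1210.3395.
11. C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin and S. Yan. Tensor robust principal component analysis: exact recovery of corrupted low-rank tensors via convex optimization. arXiv:1708.04181.
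12. S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.* 26, 1978.
13. B. S. Kashin and V. N. Temlyakov. A remark on compressed sensing. *Math. Notes* 82, 2007.
14. R. Meshulam and A. Wigderson. Expanders in group algebras. *Combinatorica* 24, 2004.
15. A. Lubotzky and B. Weiss. Groups and expanders. In *Expanding Graphs*, DIMACS Series 10, 1993.
16. N. Avni, B. Klopsch, U. Onn and C. Voll. Representation zeta functions of compact $p$-adic analytic groups and arithmetic groups. *Duke Math. J.* 162, 2013.
17. A. Lubotzky and B. Martin. Polynomial representation growth and the congruence subgroup problem. *Israel J. Math.* 144, 2004.
18. M. W. Liebeck and A. Shalev. Fuchsian groups, finite simple groups and representation varieties. *Invent. Math.* 159, 2005.
19. P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
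20. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
21. J. J. F. Fournier and L. Pigno. Analytic and arithmetic properties of thin sets. *Pacific J. Math.* 105, 1983.
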